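# Near-Optimal Replicable Dueling Bandits without Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dueling bandit algorithm is $\rho$-replicable if two runs with a common seed and independent feedback make identical comparisons with probability at least $1-\rho$. Known algorithms need a total order on the $K$ arms and a triangle inequality. Their regret is $\widetilde O(\gamma^8K^4H_{\rm p}/\rho^2)$ under $\gamma$-relaxed transitivity and $\widetilde O(K^2H_{\rm p}/\rho^2)$ under strong transitivity, where $H_{\rm p}$ is the sum of the inverse gaps. Assuming only a Condorcet winner, we obtain regret $O(H_{\rm p}\log T)+\widetilde O(KH_{\rm p}/\rho^2)$, with a second term independent of $T$. We prove that $\Omega(KH_{\rm p}/\rho^2)$ is necessary even for Bradley–Terry–Luce preferences. Under a triangle inequality, we sharpen the dependence on the gaps and show that the minimax regret for long horizons is $\widetilde\Theta(K^{3/4}\sqrt T/\rho)$. The results also improve the best known bounds for replicable reward bandits.

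## 1 Introduction

Rankers, recommendations and generated texts are often evaluated by asking which of two candidates is better. In the dueling bandit problem (Yue et al., 2012), a learner repeatedly compares two of $K$ arms, sees a noisy winner, and pays for using inferior arms. Since it adapts to the noise, a second run of the same experiment usually asks different questions. Replicability (Impagliazzo et al., 2022; Esfandiari et al., 2023) demands that a shared seed make the two runs coincide with high probability.

Deb, Saha, Ghai, Singh and Banerjee (2026) brought this requirement to dueling bandits, using variants of Beat-the-Mean (Yue and Joachims, 2011). Their regret exceeds $H_{\rm p}/\rho^2$ by a factor $\gamma^8K^4$ under relaxed transitivity and $K^2$ under strong transitivity. They asked whether $K^2$ is achievable for $\gamma>1$, what the optimal power of $K$ is, whether the overhead can be detached from $\log T$, and whether the total order can be dropped. We answer all four questions.

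The closest later work concerns numerical rewards. There, Deb and Banerjee (2026) proved an upper bound $\widetilde O(H_{\rm J}/\rho^2)$, with $H_{\rm J}\le KH_{\rm p}$, and a lower bound $\Omega(KH_{\rm p}/(\rho^2\log K))$. Their upper bound is incomparable with the $\widetilde O(H_{\rm E}/\rho^2)$ bound of Komiyama et al. (2024), and they asked whether one algorithm can attain both. We answer this as well.

**Table 1.** Expected regret of $\rho$-replicable algorithms. The complexities are defined in (1), using mean gaps in the reward case. Our bounds also hold for rewards (Section 5).

| Work | Setting | Regret |
|---|---|---|
| Komiyama et al. (2024) | Rewards | $\widetilde O(\min\{H_{\rm E},K^2H_{\rm p}\}/\rho^2)$; $\widetilde O(K^{3/2}\sqrt T/\rho)$ |
| Deb and Banerjee (2026) | Rewards | $\widetilde O(H_{\rm J}/\rho^2)$; $\Omega(KH_{\rm p}/(\rho^2\log K))$ |
| Deb et al. (2026) | Relaxed transitivity, triangle inequality | $\widetilde O(\gamma^8K^4H_{\rm p}/\rho^2)$ |
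| Deb et al. (2026) | Strong transitivity, triangle inequality | $\widetilde O(K^2H_{\rm p}/\rho^2)$ |
| **Theorems 3.2, 3.3** | Condorcet winner only | $O(H_{\rm p}\log T)+\widetilde O(H_{\rm J}/\rho^2)$ |
| **Theorem 3.4** | Relaxed triangle inequality | $\widetilde O(\gamma^2H_\star/\rho^2)$; $\widetilde O(\gamma K^{3/4}\sqrt T/\rho)$ |
| **Theorem 4.1** | Bradley–Terry–Luce | $\Omega(KH_{\rm p}/\rho^2)$; $\Omega(K^{3/4}\sqrt T/\rho)$ |

**Contributions.**

1. **Overhead $K$ without transitivity.** RepCover replaces $\gamma^8K^4$ by $K$, up to logarithms, on every instance with a Condorcet winner. A verification step makes this cost additive. The leading term is then $O(H_{\rm p}\log T)$, as it is without replicability (Saha and Gaillard, 2022).
2. **Finer bounds under a triangle inequality.** RepAnchor has complexity $H_\star\le\min\{H_{\rm J},2H_{\rm E}\}$, which can be smaller than this minimum by a factor of order $K$. A second tuning attains the minimax rate.
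3. **Matching lower bounds.** We extend the lower bound of Deb and Banerjee to comparisons and remove its $\log K$ loss.

**Challenges and techniques.** Replicating $m$ threshold decisions jointly multiplies the sample size by $m$, against $m^2$ when they are replicated separately (Karbasi et al., 2023; Hopkins et al., 2024). This saving drives the algorithm of Deb and Banerjee. It does not suffice for general preferences. An arm may lose to just one opponent, and testing all pairs at the inflated sample size gives the saving back.

RepCover therefore surveys all pairs at low precision and reserves high precision for a few *champions*, chosen by a randomized greedy cover. At margin $r\tau$ it uses about $r$ champions and misses fewer than $m/r$ bad arms. Each choice at that margin is also $r$ times more stable. Some arms with large gaps survive, but the total surviving gap is $\widetilde O(m\tau)$, which is enough.

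Using the arm that defeats the most others as an opponent appears in Agarwal et al. (2022). Greedy covering with exponential weights appears in the privacy literature (Gupta et al., 2010).

**Open problem.** Our optimal rates use a sampling step that takes time exponential in $K$. In polynomial time we obtain $\widetilde O(K^2H_{\rm p}/\rho^2)$, still with only a Condorcet winner. We do not know whether the extra $K$ can be avoided efficiently.

## 2 Preliminaries

There are $K\ge2$ arms and a known horizon $T\ge K$. In round $t$ the learner chooses $(i_t,j_t)\in[K]^2$ and sees a fresh Bernoulli outcome with mean $\frac12+\epsilon_{i_t,j_t}$. The matrix $(\epsilon_{i,j})$ is unknown and antisymmetric. We write $x^+=\max\{x,0\}$ and $\mu(x)=1/(1+e^{-x})$. The letters $c,C$ denote universal positive constants.

**Best arm and regret.** A *Condorcet winner* is an arm, labeled $1$, with $\epsilon_i:=\epsilon_{1,i}>0$ for all $i\ne1$. In the analysis of our algorithms we sort the arms so that $0=\epsilon_1<\epsilon_2\le\dots\le\epsilon_K$. The regret is $R_T=\frac12\sum_t(\epsilon_{i_t}+\epsilon_{j_t})$. Define

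$$
H_{\rm p}=\sum_{i=2}^K\frac1{\epsilon_i},\quad
H_{\rm J}=\sum_{i=2}^K\frac i{\epsilon_i},\quad
H_{\rm E}=\sum_{i=2}^K\frac{\epsilon_i}{\epsilon_2^2},\quad
H_\star=\sum_{i=2}^K\epsilon_i\min_{2\le j\le i}\frac j{\epsilon_j^2}.\tag{1}
$$

Taking $j=i$ or $j=2$ shows that $H_\star\le\min\{H_{\rm J},2H_{\rm E}\}$. Also $K^2\le H_{\rm J}\le KH_{\rm p}$, the first inequality because $\epsilon_i\le\frac12$.

**Definition 2.1 (Replicability).** Let $\rho\in(0,1)$. Run an algorithm twice on one instance, with the same seed and independent outcomes. It is *$\rho$-replicable* if, on every instance, the two sequences $(i_t,j_t)_{t\le T}$ are equal with probability at least $1-\rho$.

## 3 Replicable Algorithms for Condorcet Preferences

Our algorithms are replicable on every preference matrix. The following assumptions are used only to bound regret.

**Assumption 3.1.** There is a Condorcet winner.

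**Assumption 3.2 (Relaxed triangle inequality at the winner).** For some $\gamma\ge1$, which need not be known, $\epsilon_i\le\gamma(\epsilon_a+\epsilon_{a,i}^+)$ for all arms $a,i$.

Both settings of Deb et al. (2026) satisfy these assumptions, with the same $\gamma$. If $a$ precedes $i$ in their order, their triangle inequality gives $\epsilon_i\le\epsilon_a+\epsilon_{a,i}$. Otherwise their transitivity condition gives $\epsilon_i\le\gamma\epsilon_a$.

**Measurements and shared draws.** Set

$$
L=\lceil20\log(KT/\rho)\rceil,\qquad \alpha=\frac{\rho}{100L^3},\qquad \delta=\Big(\frac{\rho}{KT}\Big)^{10},\qquad \tau_g=2^{-g}.\tag{2}
$$

To *measure $(i,j)$ at accuracy $\xi$* is to compare the pair $\lceil L/\xi^2\rceil$ times and return the mean outcome minus $\frac12$. The measurement *fails* if the result differs from $\epsilon_{i,j}$ by more than $\xi$.

A *draw* from a positive distribution $p$ on a finite set returns $\arg\min_x E_x/p(x)$, where the $E_x$ are fresh standard exponential variables taken from the seed. This is correlated sampling (see Bavarian et al., 2020). We use two kinds of draw.

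- **Select$(q,\sigma)$** draws one of at most $K$ options, choosing $b$ with probability proportional to $e^{Lq_b/\sigma}$. It *fails* if $q_b<\max q-\sigma$. This is the exponential mechanism (McSherry and Talwar, 2007), made replicable by correlated sampling in the manner of Bun et al. (2023).
- **Filter$(z)$**, for $z\in\mathbb R^W$, makes a single draw from the subsets of $W$. It uses the product law that keeps $i$ with probability $\mu(L(2-z_i))$. It *fails* if it drops an arm with $z_i\le1$ or keeps one with $z_i\ge3$.

An execution is *clean* if no measurement or draw fails.

**Lemma 3.1 (Accuracy and agreement).**

(a) Given the past, a measurement fails with probability at most $e^{-L}$, and a draw with probability at most $Ke^{-L}$.

(b) If $\|q-q'\|_\infty\le\xi$, then Select$(q,\sigma)$ and Select$(q',\sigma)$ differ with probability at most $4L\xi/\sigma$.

(c) If $\|z-z'\|_\infty\le\xi$ and at most $k$ arms have $\min\{z_i,z_i'\}<3$, then Filter$(z)$ and Filter$(z')$ differ with probability at most $\frac12L\xi\sqrt k+2Ke^{-L}$.

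Both algorithms run in phases $g=0,1,\dots$, starting from the active set $W_0=[K]$, and stop at time $T$. To *commit* to an arm is to compare it with itself in all remaining rounds. They commit as soon as one arm is left, using a fixed default arm if none is left. Write $m_g=|W_g|$ and $\Sigma_g=\sum_{i\in W_g}\epsilon_i$.

### 3.1 General Preferences

**Why champions?** The winner never has a true disadvantage, so it is safe to remove any arm that clearly loses to some opponent. The winner also beats every arm of gap at least $\sigma$ by margin $\sigma$. Thus, while many such arms remain unbeaten, there is an opponent that beats many new arms at once.

> **Algorithm 1: RepCover**, phase $g$, with $W=W_g$, $m=m_g$, $\tau=\tau_g$.
>
> 1. **Survey.** Measure every $(i,j)\in W^2$ at accuracy $\alpha\tau$, obtaining $\hat\epsilon_{i,j}$. Let $\ell_b=\max_{i\in W}\hat\epsilon_{i,b}$.
> 2. **Cover.** For each $r\in\{1,2,4,\dots\}$ with $r<2m$, set $\sigma=r\tau$ and $B_r=\varnothing$, and repeat $r+1$ times:
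>    - Let $s_i=\max(\{0\}\cup\{\hat\epsilon_{b,i}:b\in B_r\})$ for $i\in W$.
>    - For $b\in W$, let $u_b$ be the $\lceil m/r\rceil$-th largest of the numbers $\min\{\hat\epsilon_{b,i}-6\sigma,\ 6\sigma-s_i\}$, $i\in W$.
>    - Add the champion Select$(u^+-\ell,\sigma)$ to $B_r$.
> 3. **Test.** For each $r$, $b\in B_r$ and $i\in W$, measure $(b,i)$ at accuracy $\alpha r\tau/\sqrt m$, obtaining $\tilde\epsilon^{\,r}_{b,i}$.
> 4. **Eliminate.** Set $W_{g+1}=$ Filter$(z)$, where $z_i=\max_r\max_{b\in B_r}\tilde\epsilon^{\,r}_{b,i}/(r\tau)$.

The score $u_b$ is positive when $b$ beats at least $m/r$ new arms by margin $6\sigma$. Unlike a count of those arms, it is Lipschitz in the estimates. Subtracting $\ell_b$ excludes champions that are costly to play.

**Theorem 3.2 (Condorcet guarantee).** RepCover is $\rho$-replicable. Under Assumption 3.1,

$$
\mathbb E[R_T]\le\frac{CL^{10}H_{\rm J}}{\rho^2}=\widetilde O\Big(\frac{KH_{\rm p}}{\rho^2}\Big).
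$$

A polynomial-time variant is $\rho$-replicable and satisfies this bound multiplied by $K$.

*Proof sketch.* The cover gives $\Sigma_{g+1}=\widetilde O(m_g\tau_g)$. An induction turns this into $m_g^2/\tau_g=\widetilde O(H_{\rm J})$, which controls the cost of a phase. The $r+1$ choices at scale $r$ each disagree with probability $O(L\alpha/r)$. See Appendix A.2.

**Theorem 3.3 (Additive cost of replicability).** There is a $\rho$-replicable algorithm that, under Assumption 3.1, satisfies

$$
\mathbb E[R_T]\le CH_{\rm p}\log T+\frac{CH_{\rm J}}{\rho^2}\log^{15}\frac{H_{\rm J}}\rho .
$$

*Proof sketch.* We run RepCover on doubling horizons, estimate the candidate's margins replicably, and verify the candidate on a fixed schedule. Only the verification depends on $T$. This follows the explore-then-verify pattern of Karnin (2016). See Appendix A.3.

### 3.2 Finer Bounds under a Triangle Inequality

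Under Assumption 3.2, one nearly optimal *anchor* exposes all bad arms, so no survey is needed. We find such an anchor by a weighted form of the classical halving argument for dominating sets in tournaments (see Megiddo and Vishkin, 1988). We then choose an elimination threshold that few arms lie below, since only those arms count in Lemma 3.1(c).

> **Algorithm 2: RepAnchor**, with last phase $G\le\infty$. Initially $s^{\rm old}\equiv0$. In phase $g$, let $W=W_g$ and $\tau=\tau_g$.
>
> 1. **Anchors.** Set $s\equiv-\infty$ and repeat $2L$ times:
>    - Draw $a=$ Select$(q,\tau)$, where $q_i=-\max\{0,\ s_i+2\tau,\ s_i^{\rm old}-\tau\}$ for $i\in W$.
>    - For each $i\in W$, measure $(a,i)$ at accuracy $\alpha\tau$ and set $s_i\leftarrow\max\{s_i,\hat\epsilon_{a,i}\}$.
> 2. **Stop.** If $g=G$, commit to Select$(-s,\tau)$.
> 3. **Threshold.** Try $r=1,2,4,\dots$ until one is accepted. If $r^2>|W|$, accept. Otherwise decide by Select with $\sigma=r\tau$, giving "accept" the score $v_r$ and "reject" the score $5r\tau$. Here $v_r$ is the $r^2$-th smallest entry of $s$.
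> 4. **Eliminate.** Set $W_{g+1}=$ Filter$(s/(r\tau))$ and $s^{\rm old}\leftarrow s$.

**Theorem 3.4 (Triangle-inequality guarantee).** RepAnchor is $\rho$-replicable for every $G$. Suppose Assumptions 3.1 and 3.2 hold.

(a) If $G=\infty$, then $\mathbb E[R_T]\le C\gamma^2L^8H_\star/\rho^2$.

(b) If $G$ is the least $g\ge0$ with $\tau_g\le\tau_*:=LK^{3/4}/(\alpha\sqrt T)$, then $\mathbb E[R_T]\le C\gamma L^4K^{3/4}\sqrt T/\rho$.

*Proof sketch.* If arm $i$ survives phase $g$, then $\epsilon_j=O(\gamma\sqrt j\,\tau_g)$ for every $j\le i$, which gives (a). For (b), we balance the exploration cost $\widetilde O(\gamma K^{3/2}/(\rho^2\tau_G))$ against the commitment cost $O(\gamma\tau_GT)$. See Appendix A.4.

**Remark 3.1 (Size of the gain).** Take $\epsilon_2=D/K$ and $\epsilon_i=D$ for $i\ge3$. Then $H_\star=\Theta(K/D)$, whereas $H_{\rm J}=\Theta(K^2/D)$ and $H_{\rm E}=\Theta(K^3/D)$.

## 4 Lower Bounds

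A Bradley–Terry–Luce (BTL) instance has distinct utilities $\theta_i$ and $\epsilon_{i,j}=\mu(\theta_i-\theta_j)-\frac12$. It satisfies strong transitivity and the triangle inequality, so it belongs to every preference class above, with $\gamma=1$.

**Theorem 4.1.** Let $\rho\le\frac14$ and $0<\Delta\le\frac13$. Every algorithm that is $\rho$-replicable on BTL instances has such an instance with $H_{\rm p}\le35K/\Delta$ and

$$
\mathbb E[R_T]\ge c\min\Big\{\frac{K^2}{\rho^2\Delta},\ \frac{T\Delta}{\sqrt K}\Big\}.
$$

In particular, if $T\ge9K^{5/2}/\rho^2$, the choice $\Delta=K^{5/4}/(\rho\sqrt T)$ gives an instance with

$$
\mathbb E[R_T]\ \ge\ c\,\frac{K^{3/4}\sqrt T}{\rho}\ \ge\ \frac c{35}\cdot\frac{KH_{\rm p}}{\rho^2}.
$$

*Proof sketch.* Low regret forces the usage of most arms to respond to their own utilities. Replicability bounds the sum of the squares of these responses. See Appendix B.

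**Remark 4.1 (Relation to the reward lower bound).** The plan of the proof is due to Deb and Banerjee (2026). They differentiate along a fixed trajectory and integrate over a cube of gaps that span a factor of order $\sqrt K$. They lose $\log K$ when averaging the inverse gaps. We avoid this loss with the density $\pi(y)=\frac32\sqrt y$, for which both $\pi(y)/y$ and $1/\pi(y)$ are integrable on $(0,1]$.

## 5 Consequences for Reward Bandits

**Corollary 5.1.** Theorems 3.2–3.4 hold, with $\gamma=1$, for bandits with rewards in $[0,1]$ and a unique best arm. Theorem 4.1 holds for Bernoulli rewards.

*Proof.* Simulate a comparison $(i,j)$ by pulling both arms and returning $(1+X_i-X_j)/2$, where $X_i,X_j$ are the rewards. Our upper bounds use the outcomes only through Hoeffding's inequality, so outcomes in $[0,1]$ are allowed. Here $\epsilon_{i,j}$ is half the difference of the means, so Assumption 3.2 holds with $\gamma=1$. The regret of the two pulls is four times that of the comparison. The lower bound is proved at the end of Appendix B. ∎

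## 6 Conclusion

Up to logarithms, the worst-case overhead of replicability in finite dueling bandits is $K/\rho^2$. It is the same for BTL preferences as for arbitrary preferences with a Condorcet winner. With the triangle inequality, and for rewards, the long-horizon minimax rate is $K^{3/4}\sqrt T/\rho$.

Our logarithmic factors are larger than those in earlier work, and we have not tried to optimize them. Besides efficient computation, it remains to determine the minimax rate without Assumption 3.2 and whether $H_\star$ is optimal for each gap profile. We do not address the linear setting.

## A Proofs of the Upper Bounds

### A.1 Shared draws

**Proof of Lemma 3.1.** A draw from $p$ has law $p$. Draws from $p$ and $p'$ with the same exponential variables both return $x$ with probability

$$
\Big(\sum_y\max\Big\{\frac{p(y)}{p(x)},\frac{p'(y)}{p'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{p(x),p'(x)\}}{1+d},
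$$

where $d$ is the total variation distance. Summing over $x$, they agree with probability at least $(1-d)/(1+d)\ge1-2d$.

(a) Hoeffding's inequality bounds the failure probability of a measurement by $2e^{-2L}\le e^{-L}$. Each failing option of Select has probability at most $e^{-L}$, as does each failing coordinate of Filter.

(b) The two laws satisfy $p'\ge e^{-2L\xi/\sigma}p$, so $d\le2L\xi/\sigma$.

(c) Bernoulli laws with logits $a$ and $b$ have relative entropy at most $(a-b)^2/8$, because $\mu'\le\frac14$. By Pinsker's inequality, the at most $k$ exceptional coordinates together contribute at most $L\xi\sqrt k/4$ to $d$. Every other coordinate contributes at most $e^{-L}$. ∎

**Lemma A.1 (Coupling).** Consider a procedure that uses at most $T$ rounds and $8KL^2$ draws. Suppose its schedule of measurements and draws depends only on the results of earlier draws. Then it is clean with probability at least $1-\delta$.

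Suppose also that each draw is assigned a *charge*, determined by the earlier draws. The charge must bound the conditional probability of disagreement whenever two executions have so far been clean and agreed on all draws. If the charges always sum to at most $\rho/2$, then with probability at least $1-\rho$ both executions are clean and agree on all draws and comparisons.

*Proof.* Put $X=KT/\rho\ge4$, so that $L\le8X$ and $e^{-L}\le X^{-20}$. By Lemma 3.1(a), a failure occurs with probability at most

$$(T+8K^2L^2)e^{-L}\le513X^{-16}\le\delta.$$

The two schedules coincide until the first disagreeing draw. The exponential variables of each draw are independent of both histories before it. Hence the probability of a first disagreement with no earlier failure is at most the expected sum of the charges. Finally, $2\delta+\rho/2\le\rho$. ∎

In both algorithms a completed phase $g$ takes at least $4^g$ rounds, so at most $L$ phases start. Each phase involves at most $L$ values of $r$. A phase of RepCover makes at most $8K$ draws and a phase of RepAnchor at most $4L$, so Lemma A.1 applies. We also use $L\ge28$, $\alpha\le\frac12$ and $2Ke^{-L}\le L\alpha$, all of which follow from (2).

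### A.2 Proof of Theorem 3.2

Steps 1–3 concern a clean execution.

**Step 1: Champions and survivors.** Suppose $1\in W$. Fix $r$ and let $\sigma=r\tau$. All survey errors, and all test errors at scale $r$, are at most $\sigma/2$. Therefore $\ell_1\le\sigma/2$ and $\ell_b\ge\hat\epsilon_{1,b}\ge\epsilon_b-\sigma/2$.

A selected champion $b$ satisfies $u_b^+-\ell_b\ge u_1^+-\ell_1-\sigma$, and hence

$$
\epsilon_b+u_1^+\le u_b^++2\sigma.\tag{3}
$$

Since $s_i\ge0$, we have $u_b\le6\sigma$. So every champion in $B_r$ has gap at most $8r\tau$.

Let $k=\lceil m/r\rceil$. Whenever the selected champion has $u_b>0$, at least $k$ entries of $s$ move from below $6\sigma$ to above it. Entries never decrease and $k(r+1)>m$, so some iteration selects a champion with $u_b\le0$. In that iteration, (3) gives $u_1\le2\sigma$. Thus at most $k-1<m/r$ arms satisfy both $\hat\epsilon_{1,i}>8\sigma$ and $s_i<4\sigma$.

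Every other arm with $\epsilon_i\ge9\sigma$ has $s_i\ge4\sigma$. Some $b\in B_r$ then has $\tilde\epsilon^{\,r}_{b,i}\ge3\sigma$, so $z_i\ge3$ and the arm is dropped. We conclude that

$$
\big|\{i\in W_{g+1}:\epsilon_i\ge9r\tau_g\}\big|<m_g/r.\tag{4}
$$

Also $\epsilon_{b,1}\le0$ for all $b$, so $z_1\le\frac12$. By induction, arm $1$ is never dropped.

The largest $r$ is at least $m_g$, so for that $r$ the set in (4) is empty. For each smaller $r$, the survivors with gaps in $[9r\tau_g,18r\tau_g)$ have total gap at most $18m_g\tau_g$. Gaps below $9\tau_g$ total at most $9m_g\tau_g$. Hence

$$
\Sigma_{g+1}\le18Lm_g\tau_g.\tag{5}
$$

**Step 2: Size of the active set.** Let $Q=288LH_{\rm J}$. We claim that every started phase satisfies

$$
m_g^2\le Q\tau_g.\tag{6}
$$

For $g=0$ this follows from $K^2\le H_{\rm J}$. For $g\ge1$, write $m=m_g\ge2$. Since $\Sigma_g\ge\sum_{i=2}^m\epsilon_i$, the Cauchy–Schwarz inequality gives

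$$
H_{\rm J}\Sigma_g\ge\Big(\sum_{i=2}^m\sqrt i\Big)^2\ge\Big(\sum_{i=2}^m\frac i{\sqrt m}\Big)^2\ge\frac{m^3}4 .
$$

By (5) and the induction hypothesis,

$$m_g^3\le\tfrac12Q\tau_gm_{g-1}\le\tfrac12Q\tau_g\sqrt{2Q\tau_g}\le(Q\tau_g)^{3/2}.$$

This proves (6).

**Step 3: Regret.** Fix a started phase, which may be cut short by the horizon. Its survey costs at most $2Lm\Sigma_g/(\alpha\tau)^2$.

The test makes at most $8m^2$ measurements, so rounding their lengths up costs at most $4m^2$. Apart from rounding, the at most $2r$ champions at scale $r$ cost at most

$$
2r\cdot\frac{Lm}{(\alpha r\tau)^2}\cdot\frac{8r\tau m+\Sigma_g}2=\frac L{\alpha^2}\Big(\frac{8m^2}\tau+\frac{m\Sigma_g}{r\tau^2}\Big).
$$

The whole phase therefore costs at most

$$
\frac L{\alpha^2}\Big(\frac{12Lm_g^2}{\tau_g}+\frac{4m_g\Sigma_g}{\tau_g^2}\Big).
$$

For $g\ge1$, (5) and (6) give $m_g\Sigma_g/\tau_g^2\le72Lm_{g-1}^2/\tau_{g-1}\le72LQ$. For $g=0$ the same quantity is at most $K^2\le Q$. So each phase costs at most $300L^2Q/\alpha^2$.

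There are at most $L$ phases, and committing to arm $1$ is free. Thus $R_T\le CL^{10}H_{\rm J}/\rho^2$. Executions that are not clean add at most $\delta T\le1$ to the expectation.

**Step 4: Replicability.** Take two executions that are clean and have agreed so far. Their surveys differ entrywise by at most $2\alpha\tau$. Maxima, minima and order statistics are $1$-Lipschitz in the supremum norm. So, for a common set $B_r$, their scores $u^+-\ell$ differ by at most $4\alpha\tau$.

Lemma 3.1(b) gives each selection at scale $r$ the charge $16L\alpha/r$. The total for one scale is at most $32L\alpha$.

The two vectors $z$ differ by at most $2\alpha/\sqrt m$. Lemma 3.1(c) with $k=m$ gives Filter the charge $2L\alpha$. All charges together are at most $33L^3\alpha<\rho/2$, and Lemma A.1 applies.

**Step 5: Polynomial time.** Test at accuracy $\alpha r\tau/m$ instead. Implement Filter coordinatewise, keeping $i$ when a fresh shared uniform variable is below $\mu(L(2-z_i))$. The law of Filter is unchanged, and its disagreement probability is at most $m\cdot\frac L4\cdot\frac{2\alpha}m\le2L\alpha$. The bound on the test cost grows by a factor of at most $K$, and the rest of the proof is unchanged. ∎

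### A.3 Proof of Theorem 3.3

**The algorithm.** Epoch $k=1,2,\dots$ uses $T_k=K2^k$ and $\rho_k=\rho/(8k^2)$. Compute $L_k,\alpha_k,\delta_k$ from $(T_k,\rho_k)$ by (2). The epoch has three stages. If stage (i) or (ii) does not finish within $T_k$ rounds, the next epoch begins.

(i) Run RepCover with parameters $(T_k,\rho_k)$ until it would commit, say to arm $w$.

(ii) Start from $V_0=[K]\setminus\{w\}$. For $g=0,1,\dots$, while $V_g\ne\varnothing$, measure $(w,i)$ for every $i\in V_g$ at accuracy $\alpha_k\tau_g/\sqrt{|V_g|}$. Set $V_{g+1}=$ Filter$((\hat\epsilon_{w,i}/\tau_g)_{i\in V_g})$, and record $\lambda_i=\tau_g$ for every dropped arm.

(iii) Compare $w$ with each $i\ne w$ exactly $\lceil8\lambda_i^{-2}\log(KT/\delta_k)\rceil$ times. If each empirical margin exceeds $\lambda_i/4$, commit to $w$. Otherwise begin the next epoch.

We analyze the epochs without truncating them at time $T$, since truncation only reduces regret and disagreement. Call an epoch clean if stages (i) and (ii) are clean. This has conditional probability at least $1-2\delta_k$.

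**Step 1: Clean epochs.** In a clean epoch, stage (i) can return only $w=1$. The definition of Filter gives $\epsilon_i\le7\tau_g$ for $i\in V_g$, and $\lambda_i/2\le\epsilon_i\le7\lambda_i$ for dropped arms. The first inequality implies $|V_g|^2/\tau_g\le14H_{\rm J}$.

Stage (ii) has at most $L_k$ steps, and step $g$ costs $O(L_k|V_g|^2/(\alpha_k^2\tau_g))$. With Appendix A.2, stages (i) and (ii) together cost at most

$$D_k:=CL_k^{10}H_{\rm J}/\rho_k^2.$$

If stage (iii) is reached, it costs $O(H_{\rm p}(\log T+L_k))$. By Hoeffding's inequality it ends in commitment with probability at least $1-\delta_k$.

**Step 2: Number of epochs.** In a clean epoch, (6) and Step 1 give $1/\tau_g\le CL_kH_{\rm J}$ in both stages. Their lengths are therefore bounded by a fixed polynomial in $K$, $L_k$, $H_{\rm J}$ and $1/\rho_k$.

We have $K\le H_{\rm J}$ and $L_k=O(k+\log(K/\rho))$. So for some $k_0=O(\log(H_{\rm J}/\rho))$, both stages finish in every clean epoch $k\ge k_0$. An epoch $k>k_0$ is then reached with probability at most $3\delta_{k-1}\le2^{-k}$.

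**Step 3: Regret.** Each clean epoch that reaches stage (iii) is the last with conditional probability at least $\frac12$, so the expected number of them is at most two. The expected cost of all clean epochs is therefore at most

$$
CH_{\rm p}\log T+C\sum_{k\le k_0}D_k+C\sum_{k>k_0}2^{-k}D_k .
$$

The two sums are $O(H_{\rm J}\rho^{-2}\log^{15}(H_{\rm J}/\rho))$.

In any epoch that finishes stage (ii), that stage spends at least $\lambda_i^{-2}$ rounds on arm $i$, so $\sum_i\lambda_i^{-2}\le T_k$. Every epoch thus lasts $O(T_k(\log T+L_k))$ rounds. Multiplying by $2\delta_k$ and summing, the epochs that are not clean contribute $O(\log T)$.

An arm $w\ne1$ passes its test against arm $1$ with probability at most $\delta_k/T$. Wrong commitments therefore contribute at most $\sum_k\delta_k\le1$.

**Step 4: Replicability.** Suppose two executions agree up to the start of epoch $k$. Lemma A.1 applies to stage (i). It also applies to stage (ii), whose at most $L_k$ draws each have charge $2L_k\alpha_k$.

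So, except with probability $2\rho_k$, both epochs are clean and follow the same schedule, with the same $w$ and $\lambda$ if they reach stage (iii). In that case both commit, except with probability $2\delta_k\le\rho_k$. The total probability of disagreement is at most $3\sum_k\rho_k<\rho$. ∎

### A.4 Proof of Theorem 3.4

**Step 1: Some anchor is good.** While the execution is clean, $s_1\le\tau/2$. Hence arm $1$ survives and $s_1^{\rm old}\le\tau$. Condition on a clean history before phase $g$.

Give arm $i$ the weight $w_i=e^{Lq_i/\tau}\le1$. Let $Z_t$ be the total weight after $t$ anchors. Let $I_t$ indicate that these $t$ anchors all have gap above $3\tau$ and that their measurements were completed without failure. If $I_t=1$, then $s_1\le-2\tau$, so $w_1=1$ and $Z_t\ge1$.

The next anchor $a$ is drawn with probability $w_a/Z_t$. If its measurements are accurate, every arm with $\epsilon_{a,i}\ge0$ ends with weight at most $e^{-L}$. No weight increases. By antisymmetry,

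$$\sum_{a,i}w_aw_i\mathbf 1\{\epsilon_{a,i}<0\}\le Z_t^2/2.$$

Therefore

$$
\mathbb E[I_{t+1}Z_{t+1}\mid\text{past}]\le I_t\big(Z_t/2+Ke^{-L}\big)\le0.6\,I_tZ_t .
$$

It follows that $\Pr(I_{2L}=1)\le K(0.36)^L\le Ke^{-L}$.

Since $LKe^{-L}\le\delta$, with probability at least $1-2\delta$ the execution is clean and every completed anchor list contains an arm of gap at most $3\tau$. We work on this event in Steps 2–4. Its complement adds at most $1$ to the expected regret. Applying Assumption 3.2 to the good anchor gives, at the end of the anchor step,

$$
\epsilon_i\le\gamma(s_i^++4\tau_g)\qquad(i\in W_g).\tag{7}
$$

**Step 2: Every anchor is cheap.** We always have $q_1\ge-2.5\tau$. A selected anchor therefore has $q_a\ge-3.5\tau$, and so $s_a^{\rm old}\le4.5\tau$. For $g\ge1$, inequality (7) for the previous phase gives $\epsilon_a\le13\gamma\tau_g$. For $g=0$ this bound is trivial.

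Put $\Lambda=L^2/\alpha^2$. The regret of phase $g$ is at most

$$
2\Lambda\Big(\frac{13\gamma m_g}{\tau_g}+\frac{\Sigma_g}{\tau_g^2}\Big)\le2\Lambda\sum_{i\in W_g\setminus\{1\}}\Big(\frac{26\gamma}{\tau_g}+\frac{\epsilon_i}{\tau_g^2}\Big).\tag{8}
$$

**Step 3: The gap-dependent bound.** If $r$ is accepted, every survivor has $s_i<3r\tau$, so (7) gives $\epsilon_i\le7\gamma r\tau$. If $r$ is rejected, then $v_r\le6r\tau$. By (7), at least $r^2$ arms then have gap at most $10\gamma r\tau$.

Let $i$ survive phase $g$, and let $2\le j\le i$. Let $\bar r<2\sqrt j$ be the least power of two with $\bar r^2\ge j$. There are two cases.

- If the accepted value is at most $\bar r$, then $\epsilon_j\le\epsilon_i\le7\gamma\bar r\tau_g$.
- Otherwise $\bar r$ was rejected, and $\epsilon_j\le10\gamma\bar r\tau_g$.

In both cases $\epsilon_j\le20\gamma\sqrt j\,\tau_g$.

Put $\nu_i=\min_{2\le j\le i}j/\epsilon_j^2$. We have shown that $i\in W_g$ implies $1/\tau_g\le40\gamma\sqrt{\nu_i}$, the case $g=0$ being trivial. Summing the geometric series in (8), arm $i$ contributes $O(\Lambda\gamma^2(\sqrt{\nu_i}+\epsilon_i\nu_i))$. Since $\epsilon_i\sqrt{\nu_i}\ge1$, the total is $O(\Lambda\gamma^2H_\star)$. When $G=\infty$, any commitment is to arm $1$. This proves (a).

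**Step 4: The gap-free bound.** The claim is that the regret is $O(\gamma T\tau_*)$, which is trivial if $\tau_*\ge1$. Otherwise $\tau_*/2<\tau_G\le\tau_*$.

An accepted $r$ is at most $2\sqrt K$, so all gaps in $W_g$ are at most $28\gamma\sqrt K\tau_g$. By (8), phases $0,\dots,G$ cost $O(\Lambda\gamma K^{3/2}/\tau_*)=O(\gamma T\tau_*)$.

An arm $w$ chosen for commitment in phase $G$ has $s_w\le s_1+\tau_G\le1.5\tau_G$. By (7), its gap is at most $6\gamma\tau_*$. An earlier commitment is to arm $1$. This proves (b).

**Step 5: Replicability.** Take two executions that are clean and have agreed so far. Their vectors $s$ differ by at most $2\alpha\tau$, and their vectors $s^{\rm old}$ by at most $4\alpha\tau$. By Lemma 3.1(b), an anchor has charge $16L\alpha$, a threshold decision has charge $8L\alpha/r$, and the final selection has charge $8L\alpha$.

For the accepted $r$, the inputs to Filter differ by at most $2\alpha/r\le1$. Either $|W|<r^2$ or $v_r\ge4r\tau$. In both cases at most $r^2$ arms have an input below $3$ in either execution. Lemma 3.1(c) gives the charge $2L\alpha$.

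All charges together are at most $L(32L^2+26L)\alpha\le33L^3\alpha<\rho/2$, and Lemma A.1 applies. ∎

## B Proof of the Lower Bound

Here the arms are not sorted by gap. For a trajectory $\omega=(i_t,j_t)_{t\le T}$, let

$$n_i(\omega)=\sum_t\big(\mathbf 1\{i_t=i\}+\mathbf 1\{j_t=i\}\big).$$

**Lemma B.1 (Limited response).** Fix $N>0$ and an algorithm that is $\rho$-replicable on BTL instances. There are smooth functions $F_1,\dots,F_K$ on $\mathbb R^K$ such that, for all $\theta$,

$$
\big|F_i(\theta)-\Pr\nolimits_\theta(n_i\le N)\big|\le\rho,\qquad\sum_i\Big(\frac{\partial F_i}{\partial\theta_i}(\theta)\Big)^2\le\frac92\rho^2N.
$$

*Proof.* Let $f_\omega(\theta)$ be the probability of the trajectory $\omega$ given the seed, and let $\mathbb E$ average over the seed. There are finitely many deterministic policies, so this is a finite average of smooth functions. Replicability says that

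$$
\mathbb E\sum_\omega f_\omega(1-f_\omega)\le\rho.\tag{9}
$$

By continuity, (9) also holds when utilities tie.

Let $\phi(f)=3f^2-2f^3$ and define

$$
F_i=\mathbb E\sum_\omega\phi(f_\omega)\mathbf 1\{n_i(\omega)\le N\}.
$$

Since $|\phi(f)-f|=f(1-f)|2f-1|\le f(1-f)$, the first claim follows from (9).

Now fix the seed and $\omega$. Let $A\subseteq\{0,1\}^T$ be the set of outcome strings on which the policy plays $\omega$. Then $f_\omega$ is the probability of $A$ under independent Bernoulli variables $o_t$ with means $p_t=\mu(\theta_{i_t}-\theta_{j_t})$. Its derivative in a direction $w$ is the covariance of $\mathbf 1_A$ with

$$S=\sum_t(o_t-p_t)(w_{i_t}-w_{j_t}).$$

We have $\operatorname{Var}\mathbf 1_A\le\frac14$ and $\operatorname{Var}S\le\frac12\sum_in_i(\omega)w_i^2$.

Given a unit vector $v$, take $w^\omega_i=v_i\mathbf 1\{n_i(\omega)\le N\}$. Then $|\partial_{w^\omega}f_\omega|\le\sqrt{N/8}$. Since $\phi'(f)=6f(1-f)$, inequality (9) gives

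$$
\sum_iv_i\frac{\partial F_i}{\partial\theta_i}=\mathbb E\sum_\omega6f_\omega(1-f_\omega)\,\partial_{w^\omega}f_\omega\le6\rho\sqrt{N/8}.
$$

Maximizing over $v$ proves the second claim. ∎

**Proof of Theorem 4.1.** Put $d=K-1$, $\kappa=K^{-1/2}$ and $h=35K/\Delta$. Let $R>0$ be any upper bound on the expected regret over BTL instances with $H_{\rm p}\le h$. It suffices to show that $R\le T\Delta\kappa/9000$ implies $R\ge cK^2/(\rho^2\Delta)$. Assume the former and set

$$
N=\frac{64Rh}{d^2}\le\frac{8960R}{K\Delta}\le\frac T2 .\tag{10}
$$

**Step 1: The instances.** For $y\in[-2\kappa,1]^d$, let $\theta_K=0$ and $\theta_i=-\Delta(\kappa+y_i)$ for $i\le d$. All utility differences are at most $1$, and $\mu(x)-\frac12\ge x/5$ on $[0,1]$. We regard each $F_i$ as a function of $y$.

Draw $y_1,\dots,y_d$ independently from the density $\pi(x)=\frac32\sqrt x$ on $(0,1]$. Let $y^{(i)}$ be $y$ with coordinate $i$ replaced by $-2\kappa$. Almost surely, all these instances have distinct utilities. The winner is arm $K$ at $y$ and arm $i$ at $y^{(i)}$.

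Since $\mathbb E[1/y_i]=3$, the event $\mathcal E=\{\sum_i1/y_i\le6d\}$ has probability at least $\frac12$. On $\mathcal E$, the instance $y$ and every $y^{(i)}$ satisfy

$$H_{\rm p}\le(30d+5\sqrt K)/\Delta\le h.$$

**Step 2: Low regret forces a response.** Fix $y\in\mathcal E$. Let $U$ be the set of arms $i\le d$ with $\Pr_y(n_i>N)>\frac18$. Since $\sum_i\epsilon_i\mathbb E_y[n_i]\le2R$, we have $\sum_{i\in U}\epsilon_i\le16R/N$. By Cauchy–Schwarz, $|U|^2\le16Rh/N=d^2/4$.

At $y^{(i)}$, every suboptimal arm has gap at least $\Delta\kappa/5$. By (10), the event $n_i\le N$ then forces regret at least $T\Delta\kappa/10$. By Markov's inequality, this event has probability at most $\frac18$.

So each of the at least $d/2$ arms $i\le d$ outside $U$ satisfies $F_i(y)-F_i(y^{(i)})\ge\frac34-2\rho\ge\frac14$. Averaging over $y$,

$$
\mathbb E\sum_{i\le d}\big(F_i(y)-F_i(y^{(i)})\big)^2\ge\frac d{64}.\tag{11}
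$$

**Step 3: Replicability limits the response.** Write $\partial_i=\partial/\partial y_i$. Lemma B.1 gives $\sum_{i\le d}(\partial_iF_i)^2\le V:=\frac92\rho^2\Delta^2N$ everywhere. Splitting the segment from $y^{(i)}$ to $y$ at $y_i=0$,

$$
\big|F_i(y)-F_i(y^{(i)})\big|\le2\kappa\sqrt V+\int_0^1|\partial_iF_i(x,y_{-i})|\,dx .
$$

Since $\int_0^1dx/\pi(x)=\frac43$, Cauchy–Schwarz gives

$$
\big(F_i(y)-F_i(y^{(i)})\big)^2\le\frac{8V}K+\frac83\int_0^1\big(\partial_iF_i(x,y_{-i})\big)^2\pi(x)\,dx .
$$

Take expectations and sum over $i$. By independence of the coordinates, the integrals add up to $\mathbb E\sum_i(\partial_iF_i(y))^2\le V$. The left side of (11) is therefore at most $11V$. With (10),

$$
\frac K{128}\le\frac d{64}\le\frac{99}2\rho^2\Delta^2\cdot\frac{8960R}{K\Delta},
$$

which gives $R\ge cK^2/(\rho^2\Delta)$. ∎

**Bernoulli rewards.** Give arm $i$ the mean $\mu(\theta_i)$, and let $n_i$ count its pulls. In Lemma B.1 we now have $S=\sum_t(o_t-p_t)w_{i_t}$, whose variance is at most $\frac14\sum_in_iw_i^2$. The lemma therefore still holds.

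All utilities used lie in $[-\frac23,\frac23]$, where $\mu'\ge\frac15$, so the lower bounds on the gaps also hold. Finally, $n_i\le N\le T/2$ again forces regret at least $T\Delta\kappa/10$ at $y^{(i)}$. Steps 1–3 apply as written, which completes the proof of Corollary 5.1. ∎
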